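# Sharp surrogate error estimates for unscented Kalman inversion in nonlinear and high-dimensional inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unscented Kalman inversion (UKI) becomes much cheaper when a learned surrogate replaces the forward model. Gao, Yan and Zhou showed that a model error $\epsilon$ moves the limit of UKI by $O(\epsilon)$ if the model and the surrogate are both linear and of full column rank. We remove these restrictions. For any $C^1$ model on which UKI converges, an $O(\epsilon)$ estimate holds uniformly over iterations and surrogates if and only if the limit is linearly stable. The surrogates may be nonlinear, may change at every step, and need to be accurate only at the sigma points. Under a Kantorovich-type condition, we prove that regularized UKI converges, with error estimates independent of dimension and rank. For errors of size $\epsilon$ and Lipschitz constant $\ell$, the sharp order is $\epsilon+\sum_j\min\{\epsilon^2,\ell^2\lambda_j\}$, where $\lambda_j$ are the eigenvalues of the evolution covariance. The linear rate therefore survives refinement of the discretization exactly when $\lambda_j=O(j^{-2})$. In the linear case we also find the optimal constants at every iteration.

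**Key words.** Operator learning, surrogate models, Bayesian inverse problems, unscented Kalman inversion.

## 1. Introduction

Recovering a coefficient of a partial differential equation from a few noisy measurements is an ill-posed problem. The Bayesian approach regularizes it with a prior on a function space, but exploring the posterior takes many forward solves. Two tools reduce this cost. Unscented Kalman inversion [10] updates a Gaussian approximation without using derivatives, and operator learning provides a cheap surrogate for the forward map. When the two are combined, one needs to know how the surrogate error accumulates along the iteration.

The effect of a surrogate on the exact posterior is studied in [5, 16]. Time-uniform perturbation bounds are available for Kalman–Bucy filters [4] and, more recently, for Feynman–Kac flows [6]. For nonlinear models, however, UKI follows neither the posterior nor the exact filter. Stability of sigma-point filters is considered in [12], and dimension-free bounds on the sampling error of ensemble updates are proved in [2]. Gai et al. [7] analyze Landweber iteration with surrogates whose values and derivatives are both accurate. For UKI itself, Huang, Schneider and Stuart [10] prove convergence for linear maps. Huang and Huang [9] describe the stationary points of an extended Kalman variant for bijective nonlinear maps.

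The closest result is the main theorem of Gao, Yan and Zhou [8, Section 3.4]. They assume that the forward map $\mathcal G$ and the surrogate $\widehat{\mathcal G}$ are matrices of full column rank with $\|\widehat{\mathcal G}-\mathcal G\|<\epsilon$. They conclude that the limiting means and precision matrices differ by $O(\epsilon)$, with a constant for the mean that involves the condition number of $\mathcal G^T\Sigma_\eta^{-1}\mathcal G$. The rank condition excludes all underdetermined problems, such as their experiments with 128 unknowns and 36 observations. They anticipate an extension to nonlinear, locally accurate surrogates, but do not prove one.

We prove such an extension and determine its limits. The contributions are the following.

- For every $C^1$ forward map on which UKI converges, we give a necessary and sufficient condition for a time-uniform $O(\epsilon)$ estimate (Theorem 3.2). The condition is automatic for linear maps.
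- Under a Kantorovich-type condition, we prove convergence of nonlinear UKI and error estimates that are independent of dimension and rank (Theorem 3.6). This is the main result.
- We show that the resulting rates are sharp for every spectrum. In particular, the dimension-independent $O(\epsilon)$ estimate fails unless $\lambda_j=O(j^{-2})$ (Section 4).
- For linear maps we find the best constants, with no assumption on rank, norm or size of the error (Theorem 3.7).

Section 2 fixes the setting. Section 3 contains the error analysis, Section 4 gives the examples that prove sharpness, and Section 5 concludes. The main theorem is proved in Appendix A.

## 2. Background

### 2.1. Inverse problems and unscented Kalman inversion

We observe $y=\mathcal G(m)+\eta\in\mathbb R^{N_y}$, where $\eta\sim\mathcal N(0,\Sigma_\eta)$, $\Sigma_\eta\succ0$, and $\mathcal G$ is $C^1$. The vector $m\in\mathbb R^N$ contains the coefficients of the unknown field in an orthonormal basis, so its Euclidean norm $|m|$ is the norm of the field. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\operatorname{chol}$ for the lower triangular Cholesky factor.

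Fix $\alpha\in(0,1]$, $\Sigma_\omega\succ0$, $r_0\in\mathbb R^N$ and $C_0\succeq0$, and let $c=\min\{2,\sqrt N\}$. One step of UKI [8, 10] forms $C^-=\alpha^2C_n+\Sigma_\omega$ and the sigma points

$$m^0=r_0+\alpha(r_n-r_0),\qquad m^{\pm j}=m^0\pm c\operatorname{chol}(C^-)e_j\quad(1\le j\le N).$$

With $\Delta_j=\mathcal G(m^j)-\mathcal G(m^0)$, it then sets

$$C^{my}=\frac1{2c^2}\sum_{j\ne0}(m^j-m^0)\Delta_j^T,\qquad C^{yy}=\frac1{2c^2}\sum_{j\ne0}\Delta_j\Delta_j^T+\Sigma_\eta,$$

$$r_{n+1}=m^0+C^{my}(C^{yy})^{-1}(y-\mathcal G(m^0)),\qquad C_{n+1}=C^--C^{my}(C^{yy})^{-1}(C^{my})^T.$$

We rewrite this step with central differences, in the spirit of [13]. Let $L_\omega=\operatorname{chol}\Sigma_\omega$, choose a data weight $\Gamma\succ0$, and put

$$x=L_\omega^{-1}(r-r_0),\qquad V=L_\omega^{-1}CL_\omega^{-T},$$

$$F(\xi)=\Gamma^{-1/2}(\mathcal G(r_0+L_\omega\xi)-y),\qquad R=\Gamma^{-1/2}\Sigma_\eta\Gamma^{-1/2}.$$

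For a state $z=(x,V)$ with $P=\alpha^2V+I\succ0$, let $L=\operatorname{chol}P$. Since $\operatorname{chol}C^-=L_\omega L$, the sigma points become $\xi_0=\alpha x$ and $\xi_{\pm j}=\alpha x\pm cLe_j$. Define the *stencil* $s(z;F)=(f,D,S)$ by

$$f=F(\xi_0),\qquad De_j=\frac{F(\xi_j)-F(\xi_{-j})}{2c},\qquad Se_j=\frac{F(\xi_j)+F(\xi_{-j})-2F(\xi_0)}{2c}.$$

Substituting $F(\xi_{\pm j})-f=c(S\pm D)e_j$ shows that the step is $\Psi(z)=\Phi(z,s(z;F))$, where

$$\Phi(z,s)=\big(\alpha x-YM^{-1}f,\ P-YM^{-1}Y^T\big),\qquad Y=LD^T,\quad M=DD^T+SS^T+R.\tag{2.1}$$

The map $\Phi$ is smooth, the new covariance satisfies $0\prec V^+\preceq P$, and the iterates do not depend on $\Gamma$.

### 2.2. Surrogates and local model errors

At step $k$, replace $\mathcal G$ by an arbitrary map $\widehat{\mathcal G}_k$. This allows for retraining during the inversion. The resulting iterates are denoted by $(\widehat r_k,\widehat C_k)$ or $\widehat z_k$, with $\widehat z_0=z_0$.

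Let $E_k=\Gamma^{-1/2}(\widehat{\mathcal G}_k-\mathcal G)$, and let $\widehat m_k^j$ be the sigma points generated by $\widehat z_k$. We use two local errors:

$$\epsilon_k=\max_{|j|\le N}|E_k(\widehat m_k^j)|,\qquad \chi_k^2=|E_k(\widehat m_k^0)|^2+\frac1{2c^2}\sum_{j\ne0}|E_k(\widehat m_k^j)-E_k(\widehat m_k^0)|^2.$$

The stencil is linear in the model, so

$$\widehat z_{k+1}=\Phi\big(\widehat z_k,\ s(\widehat z_k;F)+u_k\big),\tag{2.2}$$

where $u_k$ is the stencil of the error. The squared Frobenius norms of its three components add up to $\chi_k^2$.

## 3. Convergence analysis with surrogates

### 3.1. A criterion for general forward maps

We first record two standard identities for the Kalman filter. Dots denote increments.

**Lemma 3.1.** *Let $F(\xi)=F(0)+A\xi$, $\mathcal K=PA^TM^{-1}$ and $T=\alpha(I-\mathcal KA)$. Then*

$$\Psi'(z)(\dot x,\dot V)=\big(T\dot x-\alpha T\dot VA^TM^{-1}f,\ T\dot VT^T\big),\qquad TPT^T\preceq\alpha^2V^+.\tag{3.1}$$

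*At a fixed point, $\Psi'$ has spectral radius less than one.*

*Proof.* Here $D=AL$ and $S=0$, so $x^+=\alpha x-\mathcal Kf$ and $V^+=P-\mathcal KAP$. Differentiation gives $\dot{\mathcal K}=(I-\mathcal KA)\dot PA^TM^{-1}$ with $\dot P=\alpha^2\dot V$, and hence the first formula. The inequality follows from

$$V^+=(I-\mathcal KA)P(I-\mathcal KA)^T+\mathcal KR\mathcal K^T.$$

At a fixed point it reads $TPT^T\preceq P-I$, so $T$ has spectral radius less than one. The same then holds for the block triangular map $\Psi'$. ∎

**Theorem 3.2.** *Let $\alpha\in(0,1]$, and suppose that the exact iterates $z_n$ converge to $z_\infty$. Fix any norm on the states. The following are equivalent.*

*(a) $J=\Psi'(z_\infty)$ has spectral radius less than one.*

*(b) There are $K,\epsilon_*>0$ and $\theta\in(0,1)$ such that, for all $n$ and all surrogates with $\max_{k<n}\epsilon_k\le\epsilon_*$,*

$$\|\widehat z_n-z_n\|\le K\sum_{k<n}\theta^{n-1-k}\epsilon_k.$$

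*(c) There are $K,\epsilon_*>0$ such that $\sup_n\|\widehat z_n-z_n\|\le K\epsilon$ for all sequences of $C^1$ surrogates with $\sup_{k,m}|E_k(m)|\le\epsilon\le\epsilon_*$.*

*Proof.* (a)⇒(b). This is the usual argument for stability under inputs; compare [11]. Choose a norm with $\|J\|<\theta<1$. The orbit has compact closure and $\Psi$ is $C^1$. Hence there are $a>0$, $k_0$ and $K'\ge1$ such that $\Psi$ is $\theta_k$-Lipschitz on the ball of radius $a$ about $z_k$, where $\theta_k=K'$ for $k<k_0$ and $\theta_k=\theta$ afterwards. While $\widehat z_k$ lies in this ball and $\epsilon_k\le1$, (2.2) gives

$$\|\widehat z_{k+1}-z_{k+1}\|\le\theta_k\|\widehat z_k-z_k\|+K''\epsilon_k.$$

Induction proves (b) with $K=K''(K'/\theta)^{k_0}$, provided that $\epsilon_*\le1$ and $K\epsilon_*\le(1-\theta)a$.

(b)⇒(c) follows by summing the geometric series.

(c)⇒(a). Write $s(z_\infty;F)=(f_\infty,D_\infty,S_\infty)$, and let $\mathcal B=\partial_s\Phi$ at this state and stencil. The sigma points of $z_\infty$ are distinct. Using bump functions, we can therefore realize any stencil $u$ as $s(z_\infty;E_u)$, with $E_u$ smooth and $\sup|E_u|\le K\|u\|$.

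Given $u_0,\dots,u_{n-1}$, use the model $F+tE_{u_i}$ at step $k_0+i$ and the model $F$ at all other steps. Apply (c), divide by $t$, let $t\to0$, and then let $k_0\to\infty$. This gives

$$\Big\|\sum_{i<n}J^{n-1-i}\mathcal Bu_i\Big\|\le K\max_i\|u_i\|$$

with $K$ independent of $n$. After enlarging $K$, the bound also holds for complex $u_i$.

Suppose that $\phi J=\mu\phi$ for a nonzero complex functional $\phi$ and some $|\mu|\ge1$. Choosing the phases of the $u_i$ shows that $\|\phi\mathcal B\|\sum_{i<n}|\mu|^i$ is bounded in $n$. Thus $\phi\mathcal B=0$.

Now put $A=D_\infty L_\infty^{-1}$ and

$$\Psi_*(z)=\Phi\big(z,(f_\infty+\alpha A(x-x_\infty),\ AL,\ S_\infty)\big).$$

This is the step for an affine model with noise covariance $R+S_\infty S_\infty^T$, and it fixes $z_\infty$. By the chain rule, the range of $J-\Psi_*'(z_\infty)$ lies in the range of $\mathcal B$. Hence $\phi\Psi_*'(z_\infty)=\mu\phi$, which contradicts Lemma 3.1. ∎

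The last step adapts the Hautus test and the feedback invariance of uncontrollable modes [15].

**Remark 1.** For linear $\mathcal G$, UKI converges if $\alpha<1$ or if $\mathcal G$ has full column rank [10]. Condition (a) then holds by Lemma 3.1. For a linear surrogate close to $\mathcal G$, induction with (b) keeps the sigma points bounded, so $\epsilon_k=O(\|\widehat{\mathcal G}-\mathcal G\|)$. Since $C_\infty\succ0$, this recovers the $O(\epsilon)$ conclusion of [8] for both the mean and the precision.

### 3.2. Dimension-independent error estimates

Theorem 3.2 assumes convergence, and its constants may grow with $N$. We now address both points. In this subsection we take

$$\Gamma=\Sigma_\eta+\mathcal G'(r_0)\Sigma_\omega\mathcal G'(r_0)^T,\qquad \tau^2=\operatorname{tr}\Sigma_\omega,$$

$$B=1+|\Gamma^{-1/2}(y-\mathcal G(r_0))|,\qquad h=\tau\|\Gamma^{-1/2}\mathcal G'(r_0)\|.$$

**Assumption 3.3.** *We have $\alpha<1$ and $\Sigma_\omega=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ with $\lambda_1\ge\dots\ge\lambda_N>0$. Moreover $C_0\preceq v\Sigma_\omega$, where $v=(1-\alpha^2)^{-1}$.*

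The diagonal form means that we work in the Karhunen–Loève basis of $\Sigma_\omega$. The constants $K_0$ and $\delta_0$ in the next assumption are supplied by Theorem 3.6.

**Assumption 3.4.** *The map $\Gamma^{-1/2}\mathcal G'$ is $\kappa$-Lipschitz in operator norm on $U=\{m:|\Sigma_\omega^{-1/2}(m-r_0)|<K_0B\}$, and*

$$\delta:=\kappa\tau^2B\le\delta_0.$$

Let $W=\Sigma_\omega^{1/2}/\tau=\operatorname{diag}(w_j)$, so that $\sum_jw_j^2=1$. For $\Lambda\in\{I,W\}$ define

$$\|(x,V)\|_\Lambda=|\Lambda x|/B+\|\Lambda V\Lambda\|_F.$$

The norm $\|\cdot\|_I$ combines the Cameron–Martin norm of $\Sigma_\omega$ with the associated Hilbert–Schmidt norm. The weaker norm $\|\cdot\|_W$ measures the error in the field itself:

$$\|\widehat z_n-z_n\|_W=\frac{|\widehat r_n-r_n|}{\tau B}+\frac{\|\widehat C_n-C_n\|_F}{\tau^2}.$$

The next lemma makes the weak norm compatible with Cholesky factors. It is a case of Schur's multiplier bound [3].

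**Lemma 3.5.** *If $Z$ is lower triangular, then $\|WZW^{-1}\|\le\|Z\|$ and $|WZe_j|\le w_j\|Z\|$.*

*Proof.* Write $w_j=e^{-t_j}$, with $t_j$ nondecreasing. Then $(WZW^{-1})_{jk}=e^{-|t_j-t_k|}Z_{jk}$. Since

$$e^{-|t|}=\int_{\mathbb R}\frac{e^{\mathrm iat}}{\pi(1+a^2)}\,da,$$

this matrix is an average of unitary conjugates of $Z$. This proves the first bound. Applying it to $e_j$ gives the second. ∎

**Theorem 3.6 (main theorem).** *Let $\theta=(1+\alpha)/2$. There are $K_0,K,\delta_0>0$, depending only on $\alpha$ and an upper bound for $h$, such that the following hold under Assumptions 3.3 and 3.4.*

*(i) The exact iterates converge, and $z_n-z_\infty=O(\theta^n)$ for each fixed problem.*

*(ii) For all $n$ and all surrogates with $\max_{k<n}\chi_k\le\delta_0$,*

$$\|\widehat z_n-z_n\|_I\le K\sum_{k<n}\theta^{n-1-k}\chi_k,\qquad \|\widehat z_n-z_n\|_W\le K\sum_{k<n}\theta^{n-1-k}(\epsilon_k+\chi_k^2).\tag{3.2}$$

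*(iii) Suppose that every $E_k$ is bounded by $\epsilon$ and is $\ell$-Lipschitz on $U$. Put*

$$\chi^2=\epsilon^2+\sum_{j=1}^N\min\{\epsilon^2,\ell^2\lambda_j\}.$$

*If $2\sqrt v\,\chi\le\delta_0$, then*

$$\sup_n\|\widehat z_n-z_n\|_I\le K\chi,\qquad \sup_n\|\widehat z_n-z_n\|_W\le K(\epsilon+\chi^2).\tag{3.3}$$

*For (i) and the estimates in $\|\cdot\|_I$, the three constants can be chosen to depend on $\alpha$ alone.*

The proof is given in Appendix A.

**Remark 2.** Every linear map satisfies Assumption 3.4, whatever its rank and whatever the data. For a nonlinear example, let $\mathcal G$ be any $C^2$ map with $\mathcal G'(r_0)$ onto, and let $\Sigma_\omega=t^2\Sigma$. Then $\|\Gamma^{-1/2}\|=O(1/t)$ and $h=O(1)$. As $t+|y-\mathcal G(r_0)|\to0$, both $\delta$ and the diameter of $U$ are $O(t+|y-\mathcal G(r_0)|)$, uniformly in $\Sigma_\eta$. The assumption is thus a closeness condition of Newton–Kantorovich type, and it does not deteriorate as the noise vanishes.

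**Remark 3.** By (3.2), early model errors are forgotten geometrically. If retraining keeps $\chi_k\le\delta_0$ and achieves $\chi_k\to0$, then $\widehat z_n\to z_\infty$. This holds however inaccurate the surrogates remain away from the sigma points.

### 3.3. Optimal constants in the linear case

Let $\mathcal G$ and $\widehat{\mathcal G}$ be linear and $\alpha\in(0,1]$. Take $r_0=0$, as in the equilibrium equations of [8], and $C_0=p_0\Sigma_\omega$ with $p_0>0$. Put

$$A=\Sigma_\eta^{-1/2}\mathcal GL_\omega,\qquad \widehat A=\Sigma_\eta^{-1/2}\widehat{\mathcal G}L_\omega,\qquad b=\Sigma_\eta^{-1/2}y,$$

$$p_k=\alpha^2p_{k-1}+1,\qquad \gamma_n=\sum_{k=1}^n\alpha^{n-k}p_k,\qquad \beta_n=p_n^{-2}\sum_{k=1}^n\alpha^{2(n-k)}p_k^2.$$

**Theorem 3.7.** *For all $A$, $\widehat A$, $b$ and $n\ge1$,*

$$|\widehat x_n-x_n|\le\gamma_n\|\widehat A-A\|\,|b|,\qquad \|\widehat V_n^{-1}-V_n^{-1}\|\le\beta_n\|\widehat A^T\widehat A-A^TA\|.$$

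*Neither constant can be decreased.*

*Proof.* In information form, the step is $(V^+)^{-1}=A^TA+P^{-1}$ and $x^+=V^+(A^Tb+\alpha P^{-1}x)$. Hence $V_n=\varphi_n(A^TA)$ and $x_n=g_n(A^TA)A^Tb$, where $\varphi_0=p_0$, $g_0=0$, and

$$\pi_n=\alpha^2\varphi_{n-1}+1,\quad \varphi_n(s)=\frac1{s+1/\pi_n(s)},\quad q_n(s)=\frac1{1+s\pi_n(s)},\quad g_n=\varphi_n+\alpha q_ng_{n-1}.$$

These recursions give $\varphi_n(0)=p_n$, $g_n(0)=\gamma_n$ and $(1/\varphi_n)'(0)=\beta_n$.

A Stieltjes function has the form $a+\int_{[0,\infty)}(s+t)^{-1}\nu(dt)$ with $a\ge0$ and $\nu\ge0$. If $\varphi\not\equiv0$ is Stieltjes, then so is $1/(s\varphi(s))$ [14, Chapters 6–7]. Since

$$1/q_n=s(\pi_n+1/s),\qquad 1/\varphi_n=s\big(1+1/(s\pi_n)\big),\tag{3.4}$$

induction shows that $\pi_n$, $q_n$ and $\varphi_n$ are Stieltjes. For $n\ge1$, the last two are rational, finite at zero and zero at infinity. They are therefore positive combinations of functions $1/(s+a^2)$ with $a>0$.

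Consider the cone of nonnegative, even, integrable functions that are nonincreasing on $(0,\infty)$. Its elements are mixtures of indicators of symmetric intervals. The convolution of two such indicators is a trapezoid, so the cone is closed under convolution (Wintner's theorem). Moreover, $1/(t^2+a^2)$ is the Fourier transform of $e^{-a|\xi|}/(2a)$. By induction, $g_n(t^2)$ is the Fourier transform of an element $\int\mathbf 1_{[-a,a]}\,\nu(da)$ of the cone. Thus

$$tg_n(t^2)=\int2\sin(at)\,\nu(da),\qquad \int2a\,\nu(da)=\gamma_n.$$

We now use the Fourier method for operator Lipschitz bounds [1]. For symmetric $H$ and $\widehat H$, Duhamel's formula gives $\|\sin(a\widehat H)-\sin(aH)\|\le a\|\widehat H-H\|$. So $H\mapsto Hg_n(H^2)$ is $\gamma_n$-Lipschitz. For $H=\begin{pmatrix}0&A^T\\A&0\end{pmatrix}$, the upper right block of $Hg_n(H^2)$ is $g_n(A^TA)A^T$. This proves the first estimate.

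By (3.4), $1/\varphi_n(s)=a_0+s-\sum_ia_i/(s+t_i)$ with $a_i\ge0$ and $t_i>0$. By the resolvent identity, this function is Lipschitz on positive semidefinite matrices with constant $1+\sum_ia_i/t_i^2=\beta_n$. This proves the second estimate.

Both constants are approached for scalars with $A=0$ and $\widehat A\to0$. ∎

**Remark 4.** The proof applies unchanged to the Kalman recursion for bounded operators between Hilbert spaces. For $\alpha<1$, letting $n\to\infty$ gives the constants

$$\gamma_\infty=\frac1{(1-\alpha)(1-\alpha^2)},\qquad \beta_\infty=\frac1{1-\alpha^2}.$$

No condition number appears. For $\alpha=1/2$, a value used in [8], they equal $8/3$ and $4/3$. For $\alpha=1$ we have $\gamma_n=np_0+n(n+1)/2$, so no time-uniform estimate covers all linear maps.

## 4. Examples

The first two examples show that both orders in (3.3) are attained. Each uses one fixed, piecewise linear surrogate, and the error persists as $n\to\infty$.

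In both examples $\alpha<1$, $N\ge2$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$ are arbitrary, and

$$\mathcal G(m)=m_1/\sqrt{\lambda_1},\qquad \Sigma_\eta=1,\qquad r_0=0,\qquad C_0=v\Sigma_\omega.$$

Theorem 3.6 applies with $\kappa=0$, $\Gamma=2$ and $h=\tau/\sqrt{2\lambda_1}$. Since the iterates do not depend on $\Gamma$, we compute them with $\Gamma=1$. The constants $k_\alpha,K>0$ depend only on $\alpha$ and may change from line to line.

### 4.1. Example 1: A surrogate that inflates the noise

Take $y=1$ and

$$\widehat{\mathcal G}(m)=\mathcal G(m)+\tfrac12\epsilon+\tfrac12\min\Big\{\epsilon,\ \ell\max_{j\ge2}|m_j|\Big\}.$$

The error is bounded by $\epsilon$ and is $\ell$-Lipschitz.

**Proposition 4.1.** *Both iterations converge. If $\chi\le1$, then $|\widehat r_\infty-r_\infty|\ge k_\alpha\sqrt{\lambda_1}\,(\epsilon+\chi^2)$.*

*Proof.* By induction in (2.1), $\widehat x_n$ is a multiple of $e_1$, and $\widehat V_n$ is diagonal with $j$th entry $v$ for $j\ge2$. Indeed, at such a state $D=L_{11}e_1^T$, $Se_1=0$, and

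$$Se_j=\frac1{2c}\min\{\epsilon,c\ell\sqrt{v\lambda_j}\}\qquad(j\ge2).$$

The first coordinate therefore follows the scalar linear iteration with datum $1-\epsilon/2$ and noise variance $1+\sigma$, where $\sigma=SS^T$ satisfies

$$(\chi^2-2\epsilon^2)/16\le\sigma\le v\chi^2/4.$$

The scalar iteration with datum $b$ and variance $R$ converges by Theorem 3.6(i). With $t=R/P$, its fixed point equations give

$$x=\frac b{1+(1-\alpha)t},\qquad R=\frac{t(1+t)}{1+t/v},\qquad 0<\frac{dR}{dt}=\frac{1+2t+t^2/v}{(1+t/v)^2}\le v.$$

Let $t$ and $\widehat t$ correspond to $R=1$ and $R=1+\sigma$. Then $t\le1$ and $t+\sigma/v\le\widehat t\le1+\sigma$. For $\chi\le1$ it follows that

$$\frac1{1+(1-\alpha)t}-\frac{1-\epsilon/2}{1+(1-\alpha)\widehat t}\ge k_\alpha(\epsilon+\sigma).$$

Finally, $\chi^2\le16\sigma+2\epsilon$. ∎

**Corollary 4.2.** *Fix $\ell>0$ and a summable nonincreasing sequence $\lambda_j>0$. In the setting of Theorem 3.6(iii), with $h$ bounded, the estimate $\sup_n\|\widehat z_n-z_n\|_W=O(\epsilon)$ holds uniformly in $N$ if $\lambda_j=O(j^{-2})$. Otherwise it fails, even for the linear model above.*

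*Proof.* If $\lambda_j=O(j^{-2})$, splitting the sum at $j=\lceil1/\epsilon\rceil$ gives $\chi^2=O(\epsilon)$. Conversely, $\sup_N\chi\to0$ as $\epsilon\to0$, so the estimate and Proposition 4.1 force $\sup_N\chi^2=O(\epsilon)$. At $\epsilon=\ell\sqrt{\lambda_j}$ we have $\sup_N\chi^2\ge j\epsilon^2$. Hence $j\sqrt{\lambda_j}$ is bounded. ∎

If $\lambda_j\asymp j^{-p}$ with $p>1$, then $\sup_N\chi^2\asymp\epsilon^{2-2/p}$. The sharp dimension-independent order for the field is therefore

$$\epsilon^{\min\{1,\ 2-2/p\}}.$$

Suppose that $\Sigma_\omega$ is a multiple of the prior covariance $(-\Delta+9)^{-2}$ used in [8]. On the square $p=2$, which is exactly the threshold. On the cube $p=4/3$, and the order drops to $\sqrt\epsilon$.

Uniform accuracy alone gives no dimension-independent estimate. With $\ell=\epsilon/\sqrt{\lambda_N}$ we have $\sigma\to\infty$ as $N\to\infty$. Then $\widehat r_\infty\to0$ for every fixed $\epsilon$, whereas $|r_\infty|\ge\sqrt{\lambda_1}/2$.

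### 4.2. Example 2: A surrogate that creates correlations

Take $y=0$ and $\psi(m)=\frac12(\max_jm_j+\min_jm_j)$. This function is odd, positively homogeneous and 1-Lipschitz. Let $\widehat{\mathcal G}-\mathcal G$ be $\ell\psi$ truncated to $[-\epsilon,\epsilon]$.

**Proposition 4.3.** *If $\epsilon\le\ell\sqrt{\lambda_1}$ and $\chi$ is small enough in terms of $\alpha$, then $\limsup_n\|\widehat V_n-V_n\|_F\ge k_\alpha\chi$.*

*Proof.* Both models are odd, so the means remain zero and $S=0$. The exact factor $L$ is diagonal, with entries at least one. By (3.3) and (A.3), the surrogate factor satisfies $\|\widehat L-L\|\le K\chi$. Lemma 3.5 gives

$$\psi(\Sigma_\omega^{1/2}\widehat Le_j)\ge\sqrt{\lambda_j}\,(1/2-K\chi)\ge\sqrt{\lambda_j}/4.$$

The surrogate stencil thus has $D^T=g+d$, where $g=\widehat L_{11}e_1$, $|d|\le K\chi$, and $d_j\ge\frac14\min\{\epsilon,\ell\sqrt{\lambda_j}\}$. In particular $|d|\ge k_\alpha\chi$. By (2.1),

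$$\widehat V_{n+1}=\widehat L\big(I+(g+d)(g+d)^T\big)^{-1}\widehat L^T.$$

An exact step from $\widehat V_n$ gives the same expression with $d=0$. The matrices being inverted have norm at most $K$, and $\|\widehat L^{-1}\|\le1$. The two steps therefore differ in Frobenius norm by at least

$$k_\alpha\|gd^T+dg^T+dd^T\|_F\ge k_\alpha|d|,$$

where we used $|g|\ge1$ and the nonnegativity of all entries. By (3.1), the exact covariance step is $K$-Lipschitz on $\{0\preceq V\preceq vI\}$. Hence, for every $n$,

$$\|\widehat V_{n+1}-V_{n+1}\|_F+K\|\widehat V_n-V_n\|_F\ge k_\alpha\chi.$$

Taking the upper limit proves the claim. ∎

### 4.3. Example 3: An unstable equilibrium

Let $N=1$, $\mathcal G(m)=m^2$, $r_0=0$, $\Sigma_\omega=\Sigma_\eta=1$ and $\alpha=1/2$. Then $D=xL$ and $S=P$, and the exact iterates converge to $(0,4/3)$. By (2.1), the eigenvalues of $J$ are $1/4$ and $1/2+12y/25$. For $y\ge25/24$, Theorem 3.2 rules out a time-uniform $O(\epsilon)$ estimate. For nonlinear maps, convergence of the exact iteration is therefore not enough.

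## 5. Conclusion

We have extended the surrogate error estimate of [8] to nonlinear and rank-deficient problems, to every iteration, and to changing surrogates that are accurate only at the sigma points. In fixed dimension, linear stability of the limit is exactly the condition required. Uniformly in the dimension, the sharp order is $\epsilon+\sum_j\min\{\epsilon^2,\ell^2\lambda_j\}$. The second term is present because second differences of the surrogate error act as extra observation noise.

These estimates compare two runs of UKI with the same $r_0$. They do not bound the distance from UKI to the true posterior, and they do not show that a particular training rule makes the local errors small. The dimension-independent estimates for nonlinear maps also require Assumption 3.4.

## Appendix A. Proof of Theorem 3.6

Let $\Lambda\in\{I,W\}$. Constants depend only on $\alpha$ when $\Lambda=I$, and also on the bound for $h$ when $\Lambda=W$. We equip stencils with the norm

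$$\|(f,D,S)\|_\Lambda=|f|/B+\|D\Lambda\|_F+\|S\Lambda\|_F,$$

and use the same symbol for induced operator norms. Write

$$A=F'(0),\qquad F_0(\xi)=F(0)+A\xi,\qquad Q=F-F_0.$$

The choice of $\Gamma$ gives $AA^T+R=I$, $|F(0)|\le B$ and $\|A\Lambda^{-1}\|\le K$.

**Step 1: the affine iteration.** Consider any orbit $z_k^0$ of the step for $F_0$ that starts in the convex set

$$\mathcal Z=\{|x|\le vB,\ 0\preceq V\preceq vI\}.$$

Since $\alpha^2v+1=v$, along this orbit we have $V_k\preceq P_k$ and $I\preceq P_k\preceq vI$. Also $M_k\succeq I$ and $\|\mathcal K_k\|\le v$. By (3.1), $T_kP_kT_k^T\preceq\alpha^2P_{k+1}$. The products $\Pi_{n,k}=T_{n-1}\cdots T_k$ therefore satisfy $\|\Pi_{n,k}\|\le\sqrt v\,\alpha^{n-k}$. From $x^0_{k+1}=T_kx^0_k-\mathcal K_kF(0)$ we obtain $|x_k^0|+|f_k|\le KB$.

Telescoping gives

$$\Pi_{n,k}=\alpha^{n-k}I-\sum_{i=k}^{n-1}\alpha^{i-k+1}\Pi_{n,i+1}\mathcal K_iA.$$

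As $\|\Lambda\|\le1$, it follows that $\|\Lambda\Pi_{n,k}\Lambda^{-1}\|\le K(1+n-k)\alpha^{n-k}$.

Let $J_k$ be the derivative of the affine step at $z_k^0$. By (3.1), increments evolve as

$$\dot V_n=\Pi_{n,k}\dot V_k\Pi_{n,k}^T,\qquad \dot x_n=\Pi_{n,k}\dot x_k-\alpha\sum_{i=k}^{n-1}\Pi_{n,i}\dot V_iA^TM_i^{-1}f_i.$$

Factor $\Lambda\Pi_{n,i}\dot V_iA^T=(\Lambda\Pi_{n,i}\Lambda^{-1})(\Lambda\dot V_i\Lambda)(A\Lambda^{-1})^T$. Absorbing polynomial factors into $\rho=(1+3\alpha)/4\in(\alpha,\theta)$, we get

$$\|J_{n-1}\cdots J_k\|_\Lambda\le K_1\rho^{n-k}.\tag{A.1}$$

From now on take $z_0^0=z_0$. Both $z_0^0$ and $z_1^0$ lie in $\mathcal Z$. Integrating (A.1) along the segment between them gives

$$\|z_{n+1}^0-z_n^0\|_I\le K_1\rho^n\|z_1^0-z_0^0\|_I\longrightarrow0.\tag{A.2}$$

**Step 2: the derivative of $\Phi$.** Let $\operatorname{low}(Z)$ be the strictly lower triangular part of $Z$ plus half its diagonal. This operation does not increase the Frobenius norm, and it commutes with diagonal scalings. Differentiating $P=LL^T$ gives the standard formula $\dot L=L\operatorname{low}(L^{-1}\dot PL^{-T})$. With $\widetilde L=\Lambda L\Lambda^{-1}$, it becomes

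$$\Lambda\dot L\Lambda=\alpha^2\widetilde L\operatorname{low}\big(\widetilde L^{-1}(\Lambda\dot V\Lambda)\widetilde L^{-T}\big).\tag{A.3}$$

Furthermore,

$$\Lambda\dot Y=(\Lambda\dot L\Lambda)(D\Lambda^{-1})^T+\widetilde L(\dot D\Lambda)^T,$$

$$\dot M=Z+Z^T,\qquad Z=(\dot D\Lambda)(D\Lambda^{-1})^T+(\dot S\Lambda)(S\Lambda^{-1})^T.$$

Insert these formulas into the derivatives of

$$\Lambda x^+/B=\alpha\Lambda x/B-(\Lambda Y)M^{-1}(f/B),\qquad \Lambda V^+\Lambda=\Lambda P\Lambda-(\Lambda Y)M^{-1}(\Lambda Y)^T.$$

The result has a fixed number of terms. Each contains exactly one of the weighted increments $\Lambda\dot x/B$, $\Lambda\dot V\Lambda$, $\dot f/B$, $\dot D\Lambda$, $\dot S\Lambda$. That increment is acted on only by transposition, by $\operatorname{low}$, and by multiplication with entries of the list

$$\mathbf c_\Lambda(z,s)=\big(\widetilde L,\ \widetilde L^{-1},\ D\Lambda^{-1},\ S\Lambda^{-1},\ \Lambda Y,\ M^{-1},\ f/B\big)$$

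or their transposes. Measure this list by the largest operator norm of its entries, and use $\|XZX'\|_F\le\|X\|\|Z\|_F\|X'\|$. At any two points whose lists are bounded by a constant, we obtain

$$\|\Phi'(z,s)\|_\Lambda\le K,\qquad \|\Phi'(z,s)-\Phi'(\bar z,\bar s)\|_\Lambda\le K\|\mathbf c_\Lambda(z,s)-\mathbf c_\Lambda(\bar z,\bar s)\|.\tag{A.4}$$

**Step 3: the nonlinear remainder.** For $0<a\le1/2$, let $\mathbb B_k=\{z:\|z-z_k^0\|_I\le a\}$, and take $z\in\mathbb B_k$. Then $\frac12I\preceq P\preceq(v+1)I$. By (A.3) with $\Lambda=I$, we have $\|L-L_k^0\|\le Ka$. By Lemma 3.5, the matrices $\widetilde L^{\pm1}$ are bounded by $K$ and lie within $Ka$ of their values at $z_k^0$.

All sigma points of $z$ satisfy $|\xi_j|<K_0B$ for some $K_0=K_0(\alpha)$. This fixes $K_0$. On this ball Assumption 3.4 gives

$$|(Q'(\xi)-Q'(\bar\xi))u|\le\frac\delta B|W(\xi-\bar\xi)|\,|Wu|,\qquad |Q'(\xi)u|\le K\delta|Wu|.\tag{A.5}$$

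Lemma 3.5 gives $|W(\xi_{\pm j}-\xi_0)|\le Kw_j$. By Taylor's formula,

$$|Q(\xi_{\pm j})-Q(\xi_0)\mp cQ'(\xi_0)Le_j|\le K\delta w_j^2.$$

Write $s(z;Q)=(f_Q,D_Q,S_Q)$. The $j$th columns of $D_Q-Q'(\xi_0)L$ and of $S_Q$ thus have norm at most $K\delta w_j^2$. By (A.5), we also have

$$\|Q'(\xi_0)L\Lambda^{-1}\|\le K\delta\|\widetilde L\|,\qquad |Q'(\xi_0)Le_j|\le K\delta w_j,\qquad |f_Q|\le K\delta B.$$

Since $\Lambda_{jj}\ge w_j$ and $\sum_jw_j^2=1$, these bounds yield

$$\|s(z;Q)\|_I+\|D_Q\Lambda^{-1}\|+\|S_Q\Lambda^{-1}\|\le K\delta.\tag{A.6}$$

Next, the increment of $Q(\xi_{\pm j})-Q(\xi_0)$ is

$$\alpha\big(Q'(\xi_{\pm j})-Q'(\xi_0)\big)\dot x\pm cQ'(\xi_{\pm j})\dot Le_j.$$

By (A.5), its norm is at most $K\delta(w_j|\Lambda\dot x|/B+|\Lambda\dot Le_j|)$. Multiply by $\Lambda_{jj}\le1$, sum the squares over $j$, and use (A.3). Together with $|\dot f_Q|\le K\delta|\Lambda\dot x|$, this gives

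$$\|\partial_zs(z;Q)\|_\Lambda\le K\delta.\tag{A.7}$$

**Step 4: one-step estimates.** The affine stencil is $s(z;F_0)=(F(0)+\alpha Ax,AL,0)$. Its weighted increment is

$$\big(\alpha(A\Lambda^{-1})\Lambda\dot x/B,\ (A\Lambda^{-1})(\Lambda\dot L\Lambda),\ 0\big).$$

By (A.3), $\partial_zs(z;F_0)$ is bounded by $K$ and lies within $Ka$ of its value at $z_k^0$.

By (A.6) and the identity $AL\Lambda^{-1}=(A\Lambda^{-1})\widetilde L$, the quantities $D\Lambda^{-1}$, $S\Lambda^{-1}$, $\Lambda Y$, $M$ and $f/B$ at $(z,s(z;F))$ lie within $K(a+\delta)$ of their bounded values at $(z_k^0,s(z_k^0;F_0))$. Since $M_k\succeq I$, the same holds for $M^{-1}$ once $a+\delta$ is small. The chain rule, (A.4) and (A.7) now give

$$\|\Psi'(z)-J_k\|_\Lambda\le K_2(a+\delta)\qquad(z\in\mathbb B_k).\tag{A.8}$$

Integrating (A.4) along the segment from $s(z_k^0;F_0)$ to $s(z_k^0;F)$, and using (A.6), gives

$$\|\Psi(z_k^0)-z_{k+1}^0\|_I\le K\delta.\tag{A.9}$$

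Now let $u$ be any stencil with $\|u\|_I\le a$. Along the segment from $s(z;F)$ to $s(z;F)+u$, the list $\mathbf c_I$ changes by at most $K\|u\|_I$. By (A.4) with $\Lambda=I$,

$$\|\Phi(z,s(z;F)+u)-\Psi(z)-\partial_s\Phi(z,s(z;F))u\|_I\le K\|u\|_I^2.$$

The linear term is evaluated at the exact stencil, where (A.4) holds for both choices of $\Lambda$. Since $\|\cdot\|_\Lambda\le\|\cdot\|_I$, we conclude that

$$\|\Phi(z,s(z;F)+u)-\Psi(z)\|_\Lambda\le K(\|u\|_\Lambda+\|u\|_I^2).\tag{A.10}$$

**Step 5: propagation of errors.** Define the norms

$$[\zeta]_{\Lambda,k}=\sup_{n\ge k}\rho^{k-n}\|J_{n-1}\cdots J_k\zeta\|_\Lambda.$$

By (A.1), they satisfy $\|\zeta\|_\Lambda\le[\zeta]_{\Lambda,k}\le K_1\|\zeta\|_\Lambda$ and $[J_k\zeta]_{\Lambda,k+1}\le\rho[\zeta]_{\Lambda,k}$.

Fix $a$ small enough for Step 4 and such that $2K_1K_2a\le\theta-\rho$. Let $\delta_0\le a/2$. Since $\mathbb B_k$ is convex, (A.8) implies

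$$[\Psi(z)-\Psi(\bar z)]_{\Lambda,k+1}\le\theta\,[z-\bar z]_{\Lambda,k}\qquad(z,\bar z\in\mathbb B_k).\tag{A.11}$$

The error stencil in (2.2) satisfies $\|u_k\|_I\le\sqrt3\,\chi_k$. Because $\sum_jw_j^2=1$, it also satisfies $\|u_k\|_W\le4\epsilon_k$. As long as $z_k,\widehat z_k\in\mathbb B_k$ and $\chi_k\le\delta_0$, the estimates (A.9)–(A.11) give

$$\begin{aligned}
[z_{k+1}-z_{k+1}^0]_{I,k+1}&\le\theta[z_k-z_k^0]_{I,k}+K\delta,\\
[\widehat z_{k+1}-z_{k+1}]_{I,k+1}&\le\theta[\widehat z_k-z_k]_{I,k}+K\chi_k,\\
[\widehat z_{k+1}-z_{k+1}]_{W,k+1}&\le\theta[\widehat z_k-z_k]_{W,k}+K(\epsilon_k+\chi_k^2).
\end{aligned}$$

All three differences vanish at $k=0$. Decrease $\delta_0$ so that $K\delta_0\le(1-\theta)a/3$ for the constant in the first two lines. By induction, the first two differences stay at most $a/3$, so both iterates remain in $\mathbb B_k$. Summing the last two recursions proves (ii).

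For (i), we have $\|z_{k+1}-z_{k+1}^0\|_I\le a/3$ for all $k$. By (A.2), $z_{k+1}\in\mathbb B_k$ for all large $k$. Then (A.11) gives

$$[z_{k+2}-z_{k+1}]_{I,k+1}\le\theta[z_{k+1}-z_k]_{I,k},$$

so the sequence converges at rate $\theta$.

For (iii), suppose that $\widehat z_k\in\mathbb B_k$. Its sigma points lie in $U$, so $\epsilon_k\le\epsilon$. Since $V^+\preceq P$ for every model, we have $\widehat P_k\preceq vI$. Lemma 3.5 then gives $|\widehat m_k^{\pm j}-\widehat m_k^0|\le c\sqrt{v\lambda_j}$. Therefore

$$\chi_k^2\le\epsilon^2+\sum_j\min\{4\epsilon^2,v\ell^2\lambda_j\}\le4v\chi^2\le\delta_0^2.$$

The induction above continues for all $k$, and (3.3) follows from (3.2).

The proofs of (i) and of the estimates in $\|\cdot\|_I$ used only $\Lambda=I$, which gives the last assertion of the theorem. ∎
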